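\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[nocompress]{cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Gam}{\mathbf{\Gamma}}

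\begin{document}

\title{Globally Near-Optimal Nonnegative Low Rank Matrix Approximation
and the Extra Rank It Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We study the approximation of a nonnegative $m\times n$ matrix, in the
Frobenius norm, by an entrywise nonnegative matrix of low rank. The
problem is NP-hard already at rank two, and the known optimality
guarantees for alternating projection methods are local. We show that a
logarithmic increase in rank makes it tractable on every input. Our
randomized algorithm returns an exactly nonnegative matrix of rank
$O(r\epsilon^{-2}\log(m+n))$ whose error is at most $1+\epsilon$ times
that of the best nonnegative matrix of rank $r$. It uses
$mn\cdot\mathrm{poly}(r,1/\epsilon,\log(m+n))$ operations. We also study
rank budgets that do not depend on the size of the matrix. Rank $r+1$
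suffices for the approximation factor $O(\sqrt r)$. Under the Small Set
Expansion Hypothesis, this factor is optimal up to a constant for every
rank budget polynomial in $r$, and a constant factor is NP-hard to achieve
even with rank $2^{\sqrt r/16}$ when $r$ is large. Rank
$(2r/\epsilon)^{O(r)}$ again suffices for the factor $1+\epsilon$.
\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{any} large matrices are nonnegative because of what they
record. Their entries may be intensities in images or word counts in
documents \cite{LeeSeung,Gillis}, or values of a particle density in a
kinetic simulation \cite{MT,WBQZ}. Such matrices are routinely compressed
to low rank. The truncated singular value decomposition (SVD) does this
with the least error, but it generally creates negative entries, which have
no meaning in these applications.

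The classical remedy is Nonnegative Matrix Factorization (NMF). Given
$\A\in\R_+^{m\times n}$, it asks for
\begin{equation}\label{nmf}
\min\{\|\A-\U\V^T\|_F:\ \U\in\R_+^{m\times r},\ \V\in\R_+^{n\times r}\}.
\end{equation}
Arora, Ge, Kannan and Moitra \cite{AGKM} showed that if the value of
\eqref{nmf} is at most $\delta\|\A\|_F$, then error
$O(r^{1/4}\delta^{1/2})\|\A\|_F$ can be reached in time
$2^{\mathrm{poly}(r\log(1/\delta))}\mathrm{poly}(m,n)$. The book
\cite{Gillis} surveys the subject.

In \cite{SN}, Song and Ng required only the approximation itself to be
nonnegative, and left the signs of its factors free. This is the
Nonnegative Low Rank Matrix (NLRM) approximation problem
\begin{equation}\label{nlrm}
\opt_r(\A)=\min\{\|\A-\X\|_F:\ \X\ge0,\ \rank(\X)\le r\}.
\end{equation}
Its value never exceeds that of \eqref{nmf}. They treated it by
alternating projections. In \cite{SNJ}, Song, Ng and Jiang made each
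iteration cheaper by projecting onto a tangent space first. Their aim was a
fast method whose output is close to a global solution of \eqref{nlrm}.
The theorems of \cite{SN,SNJ} build on \cite{AC}, and concern inputs in a
small neighborhood of a nontangential feasible point. Budzinskiy
\cite{Bud} proved convergence and quasioptimality for inexact alternating
projections near a transversal intersection, with a factor that depends on
the angle there. Sketched and tensor variants appear in \cite{SMB}.

Other methods repair a given low rank approximation. Matveev and Tretyak
\cite{MT} add a constant to all entries, and Wu, Becker, Qiu and Zhang
\cite{WBQZ} compute a correction with a nuclear norm penalty. On the
negative side, Vandaele \cite{Van} proved that \eqref{nmf} is strongly
NP-hard for $r=2$, and reports a concurrent NP-hardness proof posted by
Colbrook. Problems \eqref{nmf} and \eqref{nlrm} coincide for $r=2$, so
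\eqref{nlrm} is NP-hard too. We know of no earlier polynomial time method
for \eqref{nlrm} whose approximation factor on all inputs is independent
of $m$ and $n$, even if a moderately larger rank is allowed.

\subsection{The Contribution}

We give such methods, and we prove lower bounds on the extra rank they
need. The results are collected in Table~\ref{tab}. The algorithms assume
nothing about $\A$ beyond nonnegativity.

\begin{table}[h]
\centering
\caption{Nonnegative approximations $\X$ with
$\|\A-\X\|_F\le\text{factor}\cdot\opt_r(\A)$.}\label{tab}
\begin{tabular}{llll}
\toprule
Rank of $\X$ & Factor & Complexity & Result\\
\midrule
$O(r\epsilon^{-2}\log(m+n))$ & $1+\epsilon$ &
$O(mn\,r^2\epsilon^{-4}\log^3(m+n)\log 2r)$ & Theorem \ref{thm:main}\\
$r+1$ & $14\sqrt r$ & $O(mnr\log(m+n))$ & Theorem \ref{thm:main}\\
$r^K$, where $r\le r^K\le 2^{\sqrt r/16}$ & $c\sqrt r/K$ &
NP-hard under SSEH & Theorem \ref{thm:hard}\\
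$(2r/\epsilon)^{O(r)}$ & $1+\epsilon$ &
polynomial for fixed $r,\epsilon$ & Theorem \ref{thm:free}\\
\bottomrule
\end{tabular}
\end{table}

The first row is the main result. The global optimum of \eqref{nlrm}, and
hence that of \eqref{nmf}, is matched up to $1+\epsilon$ in time nearly
linear in the size of $\A$ and polynomial in $r$ and $1/\epsilon$. The next
two rows show that, under the Small Set Expansion Hypothesis (SSEH) and
$\mathrm P\ne\mathrm{NP}$, the best factor attainable in polynomial time is
$\Theta(\sqrt r)$ for every polynomial rank budget of at least $r+1$. One
extra unit of rank is therefore as good as polynomially many, up to a
constant. In particular, the logarithm in the first row cannot be replaced
by a polynomial in $r$ and $1/\epsilon$. The last two rows show that the
size-independent rank needed for a constant factor is
$\exp(r^{\Theta(1)})$.

The algorithms rest on a one-pass rank one correction that comes with a
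dual certificate. Either the correction is small, or the certificate gives
a direction in which to move. The hardness proof rests on a low rank matrix
whose negative entries encode a given set system and are costly to repair
at any moderately larger rank.

Several ingredients are borrowed. The update rule in the correction is the
greedy covering step of Koufogiannakis and Young \cite{KY}. The iteration
is a matrix form of the $p$-norm perceptron \cite{Gentile,KST}, sketched as
in the semidefinite solvers of Arora and Kale \cite{AK}. Random projection
as a source of entrywise low rank approximations is well known
\cite{ALSV,UT}. The last row of the table uses Clarkson's random sampling
\cite{Clarkson}. The lower bound starts from a theorem of Manurangsi
\cite{Man}, and uses the circle method together with a sumset argument of
Hal\'asz \cite{Halasz}.

Section~\ref{sec:alg} describes the algorithms and their cost.
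Section~\ref{sec:analysis} bounds their error, and Section~\ref{sec:hard}
proves the lower bound. Section~\ref{sec:conc} lists the remaining
questions. The lemmas are proved in the appendices.

\section{Nonnegative Low Rank Matrix Approximation}\label{sec:alg}

Inequalities between matrices, the absolute value $|\Y|$ and the positive
part $\Y_+$ are entrywise, and $\langle\X,\Y\rangle=\tr(\X^T\Y)$. We write
$\|\Y\|_2$, $\|\Y\|_*$ and $\|\Y\|_{(p)}$ for the spectral, nuclear and
Schatten $p$-norms. These are the $\ell_\infty$, $\ell_1$ and $\ell_p$
norms of the singular values $\sigma_i(\Y)$. Vectors carry the Euclidean
norm. The rank $r$ truncated SVD of $\A$ is $\A_r$. Throughout,
\[
\ell=\lceil\ln(m+n)\rceil,\qquad p=4\ell+2 .
\]
Costs are counted in operations on real numbers, including roots and
Gaussian samples.

We compare with $\opt_r(\A)$ because the SVD error is out of reach in
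general. For example, let $B_{ij}=(i-j)^2-1$ for $1\le i,j\le n$, and let
$\A=\B_+$. Then $\|\A-\A_3\|_F\le\|\A-\B\|_F=\sqrt n$. If $\X\ge0$ has rank
at most $R$, then $\X-\B$ has trace at least $n$ and rank at most $R+3$.
Hence $\opt_R(\A)\ge n/\sqrt{R+3}-\sqrt n$.

All our methods start from a matrix $\B$, with entries of any sign, such
that
\begin{equation}\label{start}
\rank(\B)\le r,\qquad \|\A-\B\|_F\le2\|\A-\A_r\|_F .
\end{equation}
One may take $\B=\A_r$. Alternatively, a randomized SVD gives a matrix of
rank at most $r$ with expected squared error at most $2\|\A-\A_r\|_F^2$ in
$O(mnr)$ operations \cite{Sarlos,BDM}. By Markov's inequality, the best of
$O(\ell)$ independent trials satisfies \eqref{start} with probability at
least $1-(m+n)^{-2}$.

Let $\X^\star$ solve \eqref{nlrm}. Then $\X^\star-\B$ has rank at most $2r$
and Frobenius norm at most $3\opt_r(\A)$, so
\begin{equation}\label{key}
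\|\X^\star-\B\|_*\le3\sqrt{2r}\,\opt_r(\A).
\end{equation}
We search for this difference rather than for $\X^\star$ itself. Its size
is governed by $\opt_r(\A)$, however large $\|\A\|_F$ may be, and this is
what leads to relative error bounds.

\subsection{Rank One Corrections}

Algorithm~\ref{alg:cover} makes an arbitrary matrix $\Z$ nonnegative by
adding a matrix $ab^T$. It also returns a matrix $\N$ which certifies that
no correction has a much smaller nuclear norm. It visits each entry once
and costs $O(mn)$ operations.

\begin{algorithm}[h]
\caption{Rank one correction with a certificate}\label{alg:cover}
\textbf{Input:} $\Z\in\R^{m\times n}$.
\begin{algorithmic}[1]
\State Set all $f_i$, $g_j$ and $w_{ij}$ to zero.
\For{each pair $(i,j)$, in any order}
\If{$Z_{ij}<0$ and $f_ig_j<Z_{ij}^2$}
\State Let $w_{ij}>0$ solve $(f_i+w_{ij})(g_j+w_{ij})=Z_{ij}^2$, and add
$w_{ij}$ to both $f_i$ and $g_j$.
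\EndIf
\EndFor
\State Put $a_i=\sqrt{f_i}$ and $b_j=\sqrt{g_j}$. Put
$N_{ij}=w_{ij}/(a_ib_j)$ if $w_{ij}>0$, and $N_{ij}=0$ otherwise.
\end{algorithmic}
\textbf{Output:} $a\in\R^m_+$, $b\in\R^n_+$ and $\N\in\R_+^{m\times n}$.
\end{algorithm}

\subsection{Sketched Alternating Corrections}

Like alternating projections, our iteration alternates between restoring
nonnegativity and improving the fit. The steps are accumulated in an
auxiliary matrix $\bS$, which is turned into a correction of $\B$ by the
gradient of $\Phi(\bS)=\frac12\|\bS\|_{(p)}^2$:
\begin{equation}\label{grad}
\nabla\Phi(\bS)=\|\bS\|_{(p)}^{2-p}(\bS\bS^T)^{2\ell}\bS,\qquad
\nabla\Phi(\mathbf 0)=\mathbf 0 .
\end{equation}
This gradient may have full rank, so we replace it by a sketch of rank at
most $k$. Draw $\Gam\in\R^{m\times k}$ with independent $N(0,1/k)$ entries,
and put
\begin{equation}\label{sketch}
\bP=(\bS\bS^T)^{\ell}\Gam,\qquad \Q=\bS^T\bP,\qquad
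\operatorname{sk}(\bS)=\|\Q\|_F^{4/p-2}\,\bP\Q^T,
\end{equation}
with $\operatorname{sk}(\bS)=\mathbf 0$ if $\Q=\mathbf 0$.
Algorithm~\ref{alg:iter} performs the iteration for a given estimate $\tau$
of the nuclear norm in \eqref{key}. Algorithm~\ref{alg:main} tries a few
such estimates.

\begin{algorithm}[h]
\caption{Sketched alternating corrections}\label{alg:iter}
\textbf{Input:} $\A$, $\B$, an integer $k$, and $\tau>0$.
\begin{algorithmic}[1]
\State Set $\eta=8\sqrt{\ell/k}$, $\Delta=24\eta\tau$, $h=\Delta/(4p)$ and
$\bS_0=\mathbf 0$.
\For{$t=0,\dots,k-1$}
\State Set $\Z_t=\B+\operatorname{sk}(\bS_t)$, using a fresh $\Gam$.
\State Apply Algorithm~\ref{alg:cover} to $\Z_t$ to get $a,b,\N$, and set
$\X_t=\Z_t+ab^T$.
\If{$\|a\|\|b\|>e\Delta$}
\State $\G_t=\N$.
\Else
\State $\G_t=(\A-\Z_t)/\|\A-\Z_t\|_F$, or $\G_t=\mathbf 0$ if $\Z_t=\A$.
\EndIf
\State $\bS_{t+1}=\bS_t+h\G_t$.
\EndFor
\end{algorithmic}
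\textbf{Output:} the matrix $\X_t$ closest to $\A$.
\end{algorithm}

\begin{algorithm}[h]
\caption{NLRM approximation with relative error}\label{alg:main}
\textbf{Input:} $\A\in\R_+^{m\times n}$, $r\ge1$ and $0<\epsilon\le1$.
\begin{algorithmic}[1]
\State Compute $\B$ by $O(\ell)$ trials of the randomized SVD.
\State Apply Algorithm~\ref{alg:cover} to $\B$. Set $\X'=\B+ab^T$ and
$\delta=\|\A-\X'\|_F$.
\State Set $k=\lceil 6600^2\,r\ell/\epsilon^2\rceil$. If $\delta=0$ or
$k>\min(m,n)$, return $\X'$ and $\X=\A$.
\State Run Algorithm~\ref{alg:iter} with $\tau=3\sqrt{2r}\,2^{-j}\delta$
for $j=0,\dots,\lceil\log_2(14\sqrt r)\rceil$.
\State Among $\X'$ and the outputs of these runs, let $\X$ be the closest
to $\A$.
\end{algorithmic}
\textbf{Output:} $\X'$ and $\X$.
\end{algorithm}

We now count operations. One sketch takes $2\ell+1$ products of $\bS$ or
$\bS^T$ with a matrix of $k$ columns, followed by the product $\bP\Q^T$.
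The rest of an iteration costs $O(mn)$, and no SVD is needed. Thus
Algorithm~\ref{alg:iter} costs $O(mnk^2\ell)$. Algorithm~\ref{alg:main}
obtains $\X'$ in $O(mnr\ell)$ operations and $\X$ in
$O(mnr^2\epsilon^{-4}\ell^3\log2r)$ operations. We have not tried to reduce
the constants.

\section{The Error Analysis}\label{sec:analysis}

Our main result is the following global guarantee.

\begin{theorem}\label{thm:main}
Let $\A\in\R_+^{m\times n}$, $r\ge1$ and $0<\epsilon\le1$. The outputs of
Algorithm~\ref{alg:main} are nonnegative, with $\rank(\X')\le r+1$ and
$\rank(\X)=O(r\epsilon^{-2}\log(m+n))$. With probability at least
$1-1/(m+n)$,
\begin{enumerate}
\item[(1)] $\|\A-\X'\|_F\le14\sqrt r\,\opt_r(\A)$,
\item[(2)] $\|\A-\X\|_F\le(1+\epsilon)\opt_r(\A)$.
\end{enumerate}
\end{theorem}

The dependence of the rank on $m$ and $n$ can be exchanged for an
exponential dependence on $r$.

\begin{theorem}\label{thm:free}
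For $\A$, $r$ and $\epsilon$ as above, there is a matrix $\X\ge0$ of rank
$(2r/\epsilon)^{O(r)}$ with
\[
\|\A-\X\|_F\le\|\A-\A_r\|_F+\epsilon\opt_r(\A)\le(1+\epsilon)\opt_r(\A).
\]
For fixed $r$ and $\epsilon$, it can be computed from $\A_r$ in expected
polynomial time.
\end{theorem}

We state five lemmas before proving the theorems. The first describes the
rank one correction, and is proved in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
The output of Algorithm~\ref{alg:cover} satisfies
\[
\Z+ab^T\ge0,\qquad \N\ge0,\qquad \|\N\|_2\le1,\qquad
\|a\|\|b\|\le-e\langle\N,\Z\rangle .
\]
In particular,
$\|a\|\|b\|\le e\langle\N,\X-\Z\rangle\le e\|\X-\Z\|_*$ for every $\X\ge0$.
\end{lemma}

\begin{lemma}[Ball, Carlen and Lieb \cite{BCL}]\label{lem:bcl}
For $p\ge2$ and matrices $\bS,\G$ of the same size,
\[
\|\bS+\G\|_{(p)}^2+\|\bS-\G\|_{(p)}^2\le
2\|\bS\|_{(p)}^2+2(p-1)\|\G\|_{(p)}^2 .
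\]
\end{lemma}

By Lemma~\ref{lem:bcl}, the differentiable function
$u\mapsto\Phi(\bS+u\G)-\frac{p-1}2u^2\|\G\|_{(p)}^2$ is midpoint concave,
hence concave. It lies below its tangent at $u=0$, so
\begin{equation}\label{smooth}
\Phi(\bS+h\G)\le\Phi(\bS)+h\langle\nabla\Phi(\bS),\G\rangle
+\tfrac{p-1}2h^2\|\G\|_{(p)}^2 .
\end{equation}

The direction $\G_t$ depends on the sketch. We therefore need an error
bound that holds for all admissible directions at once. It is proved in
Appendix~\ref{app:sketch}.

\begin{lemma}\label{lem:sketch}
Fix $\bS$, and let $k\ge256\ell$ and $\eta=8\sqrt{\ell/k}$. With
probability at least $1-6mn(m+n)^{-8}$,
\begin{equation}\label{skerr}
|\langle\G,\operatorname{sk}(\bS)-\nabla\Phi(\bS)\rangle|
\le6\eta\|\bS\|_{(p)}
\quad\text{for all $\G$ with }\bigl\|\,|\G|\,\bigr\|_2\le1 .
\end{equation}
\end{lemma}

The central lemma says that Algorithm~\ref{alg:iter} competes with every
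nonnegative matrix in a nuclear norm ball around $\B$, whatever its rank.
Its proof is in Appendix~\ref{app:iter}.

\begin{lemma}\label{lem:iter}
Let $256\ell\le k\le\min(m,n)$ and $\tau>0$. Let $\X^\star\ge0$ satisfy
$\|\X^\star-\B\|_*\le\tau$. The output $\X$ of Algorithm~\ref{alg:iter} is
nonnegative and has rank at most $\rank(\B)+k+1$. With probability at least
$1-(m+n)^{-5}$,
\[
\|\A-\X\|_F\le\|\A-\X^\star\|_F+768\,\tau\sqrt{\ell/k}.
\]
\end{lemma}

The last lemma is a form of Clarkson's cutting lemma \cite{Clarkson}. We
prove it in Appendix~\ref{app:cut} to make the dependence on $r$ explicit.
A vector $y$ \emph{crosses} a cone if $\langle\cdot,y\rangle$ takes both a
positive and a negative value on that cone.

\begin{lemma}\label{lem:cut}
Let $y$ be a random nonzero vector in $\R^r$ with a given finitely
supported distribution, and let $t\ge1$. Then $\R^r$ can be covered by
$(2rt)^{O(r)}$ polyhedral cones, each of which is crossed by $y$ with
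probability at most $1/t$. For fixed $r$ and $t$, the cones can be found in
expected polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Nonnegativity and the rank bounds follow from the construction and
Lemma~\ref{lem:cover}. Write $\opt=\opt_r(\A)$, and assume that
\eqref{start} holds. By Lemma~\ref{lem:cover} and \eqref{key}, the
correction of $\B$ satisfies
\begin{equation}\label{ab}
\|ab^T\|_F=\|a\|\|b\|\le3e\sqrt{2r}\,\opt\le12\sqrt r\,\opt .
\end{equation}
Hence $\delta\le2\opt+12\sqrt r\,\opt$, which gives (1).

Statement (2) is clear if $\delta\le\opt$ or if the algorithm returns $\A$.
Otherwise $\opt<\delta\le14\sqrt r\,\opt$, so one of the indices $j$
satisfies $\opt\le2^{-j}\delta\le2\opt$. For that run, \eqref{key} gives
\[
\|\X^\star-\B\|_*\le\tau\le6\sqrt{2r}\,\opt .
\]
Lemma~\ref{lem:iter} then yields
\[
\|\A-\X\|_F\le\bigl(1+768\cdot6\sqrt{2r\ell/k}\bigr)\opt
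\le(1+\epsilon)\opt .
\]
The total failure probability is at most
$(m+n)^{-2}+(m+n)^{-5}\le1/(m+n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Take $\B=\A_r$, and write $B_{ij}=\langle x_i,y_j\rangle$ with
$x_i,y_j\in\R^r$. If $\B\ge0$, take $\X=\B$. Otherwise apply
Algorithm~\ref{alg:cover} to $\B$. Then $b\neq0$, and $y_j\ne0$ whenever
$b_j>0$. Apply Lemma~\ref{lem:cut} with $t=144r/\epsilon^2$ to the
distribution that chooses $y_j$ with probability $b_j^2/\|b\|^2$. Assign
each row $i$ to one cone that contains $x_i$. For a row assigned to the
cone $C$, put
\[
X_{ij}=\begin{cases}
B_{ij}+a_ib_j&\text{if $y_j$ crosses $C$},\\
\max(B_{ij},0)&\text{otherwise.}
\end{cases}
\]
Then $\X\ge0$. On the rows assigned to one cone, each column of $\X$ is
zero, a column of $\B$, or a column of $\B$ plus a multiple of $a$. These
rows thus have rank at most $r+1$, and so
$\rank(\X)\le(r+1)(2rt)^{O(r)}=(2r/\epsilon)^{O(r)}$.

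In the first case $|X_{ij}-\max(B_{ij},0)|\le a_ib_j$, and in the second
case this difference is zero. Hence
$\|\X-\B_+\|_F^2\le\|a\|^2\|b\|^2/t\le\epsilon^2\opt_r(\A)^2$ by
\eqref{ab}. Finally, $\|\A-\B_+\|_F\le\|\A-\B\|_F$ because $\A\ge0$.
\end{proof}

The lemmas also bound the NLRM error in terms of the singular values alone.

\begin{corollary}\label{cor}
Let $\A\ge0$ and $\tau_r=\sum_{i>r}\sigma_i(\A)$. For every $k\ge1$,
\[
\opt_{r+1}(\A)\le(1+e)\tau_r,\qquad
\opt_{r+k+1}(\A)\le768\,\tau_r\sqrt{\ell/k}.
\]
\end{corollary}

\begin{proof}
Apply Lemmas~\ref{lem:cover} and~\ref{lem:iter} to $\A_r$, with $\A$ itself
as the nonnegative competitor. For $k<256\ell$, the second bound follows
from the first. For $k>\min(m,n)$ or $\tau_r=0$, it is trivial.
\end{proof}

For example, if $\sigma_i(\A)=O(i^{-\alpha})$ with $\alpha>1$, then
$\opt_r(\A)=O(r^{1/2-\alpha}\sqrt{\log(m+n)})$. Up to the logarithm, this
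is the rate of the unconstrained SVD.

\section{The Hardness Analysis}\label{sec:hard}

The Small Set Expansion Hypothesis of Raghavendra and Steurer \cite{RS}
concerns regular edge-weighted graphs. The expansion of a vertex set is the
weight of the edges leaving it, divided by its total degree. SSEH states
that for every $\eta>0$ there is a $\delta>0$ for which the following two
cases are NP-hard to distinguish: some set with a $\delta$ fraction of the
vertices has expansion at most $\eta$, or every such set has expansion at
least $1-\eta$. The hypothesis is unproved, and we use it only for the next
theorem.

\begin{theorem}\label{thm:hard}
Assume SSEH. There is an absolute constant $c>0$ with the following
property. Fix $r\ge2$ and $K\ge1$ with $r^K\le2^{\sqrt r/16}$. Given a
nonnegative rational matrix $\A$, it is NP-hard to find $\X\ge0$ such that
\[
\rank(\X)\le r^K\qquad\text{and}\qquad
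\|\A-\X\|_F\le\frac{c\sqrt r}{K}\,\opt_r(\A).
\]
\end{theorem}

For constant $K$, this matches Theorem~\ref{thm:main}(1) up to a constant.
That upper bound also holds in the Turing model, as noted in
Appendix~\ref{app:cover}. For $r^K=2^{\sqrt r/16}$, the factor is
$16c\log_2r$, which is still unbounded.

We reduce from a problem on set systems. The \emph{density} of a subset $J$
of a finite index set $I$ is $|J|/|I|$.

\begin{lemma}[Lemma 4 in \cite{Man}]\label{lem:man}
Assume SSEH. For every $\delta>0$, it is NP-hard to distinguish the
following two cases for a hypergraph.
\begin{enumerate}
\item[(a)] The vertices can be split into two halves, each of which fully
contains at least a $1/2-\delta$ fraction of the hyperedges.
\item[(b)] Every set with at most half of the vertices fully contains at
most a $\delta$ fraction of the hyperedges.
\end{enumerate}
\end{lemma}

We need many parts instead of two, and sets of bounded size. The size bound
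is not stated in \cite{Man}, but it can be read off from the reduction given
there. Appendix~\ref{app:sets} has the details.

\begin{lemma}\label{lem:sets}
Assume SSEH. Let $k\ge2$ be a power of two, and let $0<\gamma<1$. There is
a constant $d$ such that the following cases are NP-hard to distinguish for
a list $(E_i)_{i\in I}$ of nonempty sets of size at most $d$.
\begin{enumerate}
\item[(a)] There is a partition $I=I_0\cup I_1\cup\dots\cup I_k$ in which
$I_0$ has density at most $\gamma$ and every other part has density at most
$1/k$. Moreover, $E_i\cap E_j=\emptyset$ whenever $i$ and $j$ lie in
different parts among $I_1,\dots,I_k$.
\item[(b)] For any $J,J'\subseteq I$ of density greater than $\gamma$,
there are $i\in J$ and $j\in J'$ with $E_i\cap E_j\ne\emptyset$.
\end{enumerate}
\end{lemma}

The constant $d$ may be far larger than $r$, so the rank of our encoding
must not depend on it. The next lemma, proved in Appendix~\ref{app:code},
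stores the intersection pattern in the fractional parts of a rank one
matrix.

\begin{lemma}\label{lem:code}
Fix $d$. From a list $(E_i)_{i\in I}$ of nonempty sets of size at most $d$,
one can compute in polynomial time rationals $\alpha_i,\beta_j$ and
polynomially bounded integers $T\ge2$ and $\mu_{ij}$ such that
\[
|\alpha_i\beta_j-\mu_{ij}|\le\frac1{4T}\ \text{ if }
E_i\cap E_j\ne\emptyset,\qquad
\operatorname{dist}(\alpha_i\beta_j,\mathbb Z)\ge\frac3{4T}\
\text{ otherwise.}
\]
\end{lemma}

The integer parts $\mu_{ij}$ will be cancelled by a second low rank matrix.
For integers $s\ge16$ and $L\ge23$, let $\Lambda=\{-L,\dots,L\}$ and
$H=\lceil3\sqrt s\rceil L^2$. Define $\Z$ by
\begin{equation}\label{gadget}
Z_{(x,z),y}=z+\langle x,y\rangle,\qquad
x,y\in\Lambda^s,\quad z\in\{-H,\dots,H\}.
\end{equation}
Let $\|\Y\|_{\rms}$ be the root mean square of the entries of $\Y$. Each
level set of $\Z$ has density at most $1/(2H+1)$. The next lemma shows that
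a matrix of moderate rank which is at least one on such a set cannot be
small, no matter how large $L$ is. It is proved in
Appendix~\ref{app:gadget}.

\begin{lemma}\label{lem:gadget}
There is an absolute constant $c_1\in(0,1]$ with the following property.
Let $K\ge1$, and let $\mu$ be an integer with $|\mu|\le L^2$. Let $\Y$ be a
real matrix, indexed like $\Z$, with $\rank(\Y)\le\min(s^K,2^{s/4})$. If
$\Y$ is at least $1$ at every position where $\Z$ equals $\mu$, then
$\|\Y\|_{\rms}\ge c_1/K$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
\emph{Parameters.} The assumption $2\le r\le2^{\sqrt r/16}$ forces
$r\ge1024$. Put
\[
s=\lfloor\sqrt r/2\rfloor\ge16,\qquad \rho=\lfloor2r^K\rfloor,\qquad
\theta=\Bigl(\frac{c_1}{3K}\Bigr)^2,
\]
and let $k$ be the power of two in $(r/4,r/2]$. We have
$2r\le8(s+1)^2\le s^3$ and $s/4\ge\sqrt r/16+1$. Hence
\begin{equation}\label{param}
\rho\le\min(s^{3K},2^{s/4}),\qquad\text{and also}\qquad (s+2)^2+2\le r/2 .
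\end{equation}
Partition the Frobenius ball of radius $2\sqrt\rho$ in
$\R^{\rho\times\rho}$ into a finite number $M$ of cells of diameter at most
$\theta/(8\sqrt\rho)$. Set $\gamma=\min(1/(4M),1/k)$. All these quantities
depend only on $r$ and $K$.

\emph{Construction.} Take an instance of Lemma~\ref{lem:sets} with these
$k$ and $\gamma$, and apply Lemma~\ref{lem:code}. Choose a polynomially
bounded integer $L\ge\max(r,\,34K/c_1,\,\max_{i,j}|\mu_{ij}|)$. Our
matrices have rows $(i,x,z)$ and columns $(j,y)$, where $i,j\in I$ and
$x,y,z$ range as in \eqref{gadget}. Define
\[
B_{(i,x,z),(j,y)}=16T^2\bigl(\alpha_i\beta_j-z-\langle x,y\rangle\bigr)^2-2,
\qquad \A=\B_+ .
\]
Since $s$ is constant, this takes polynomial time. The expression being
squared has rank at most $s+2$, so $\rank(\B)\le(s+2)^2+1$.

Call an entry \emph{marked} if $E_i\cap E_j\ne\emptyset$ and
$z+\langle x,y\rangle=\mu_{ij}$. By Lemma~\ref{lem:code}, marked entries of
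$\B$ lie in $[-2,-1]$. At every other entry, the expression being squared
has absolute value at least $3/(4T)$, so the entry is positive. For given
$i,j,x,y$, at most one value of $z$ is marked. Therefore
\begin{equation}\label{AB}
\|\A-\B\|_{\rms}\le2/\sqrt{2H+1}\le1/L .
\end{equation}

\emph{Case (a).} Let $\Y^\star$ be constant on each block $(i,j)$, with
value
\[
\sum_{w=1}^k1_{I_w}(i)1_{I_w}(j)+1_{I_0}(i)+1_{I_0}(j).
\]
This value depends on $i$ only through its part, so
$\rank(\Y^\star)\le k+1$. It is nonnegative, and it is at least one when
$E_i\cap E_j\neq\emptyset$. Each of the three terms has mean square at most
$1/k$, so $\|\Y^\star\|_{\rms}\le3/\sqrt k\le6/\sqrt r$. Thus
$\X^\star=\B+2\Y^\star$ is nonnegative, has rank at most $r$ by
\eqref{param}, and satisfies
\begin{equation}\label{yes}
\|\A-\X^\star\|_{\rms}\le13/\sqrt r .
\end{equation}

\emph{Case (b).} Let $\X\ge0$ have rank at most $r^K$, and put $\Y=\X-\B$.
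Then $\rank(\Y)\le\rho$, and $\Y$ is at least one on the marked entries.
Let $W_{ij}$ be the mean square of block $(i,j)$ of $\Y$. By \eqref{param}
and Lemma~\ref{lem:gadget}, applied with $3K$ in place of $K$,
\begin{equation}\label{edges}
W_{ij}\ge\theta\qquad\text{whenever }E_i\cap E_j\ne\emptyset .
\end{equation}

We claim that $\|\Y\|_{\rms}^2\ge\theta/32$. We may assume that
$\|\Y\|_{\rms}\le1$. Split the singular values of $\Y$ evenly between two
factors, and recall that $\|\Y\|_*\le\sqrt\rho\|\Y\|_F$. After rescaling the
factors, the entries of $\Y$ are inner products $\langle u,v\rangle$ of row
vectors and column vectors in $\R^\rho$, and the averages of $\|u\|^2$ and
of $\|v\|^2$ are both at most $\sqrt\rho$. Let $\bP_i$ be the average of
$uu^T$ over the rows with first index $i$. Let $\Q_j$ be the average of
$vv^T$ over the columns with first index $j$. Then
\[
W_{ij}=\langle\bP_i,\Q_j\rangle .
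\]
Since $\|\bP_i\|_F\le\tr\bP_i$, Markov's inequality places at least half of
the $\bP_i$ in the ball partitioned above. The same holds for the $\Q_j$.

Call a cell \emph{row-heavy} if the indices $i$ with $\bP_i$ in that cell
have density greater than $\gamma$. Define \emph{column-heavy} cells in the
same way. Row-heavy cells account for a fraction at least
$1/2-M\gamma\ge1/4$ of the indices, and so do column-heavy cells. By (b)
and \eqref{edges}, the product of any row-heavy cell and any column-heavy
cell contains a pair $(\bP_i,\Q_j)$ with inner product at least $\theta$.
On a product of two cells, the inner product varies by at most
$2\cdot2\sqrt\rho\cdot\theta/(8\sqrt\rho)=\theta/2$. Hence
$W_{ij}\ge\theta/2$ for at least $1/16$ of all pairs $(i,j)$, which proves
the claim. Together with \eqref{AB}, it gives
\begin{equation}\label{no}
\|\A-\X\|_{\rms}\ge\frac{c_1}{17K}-\frac1L\ge\frac{c_1}{34K}.
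\end{equation}

Take $c=c_1/500$, and let $\X$ be as in the theorem. In case (a),
\eqref{yes} gives $\|\A-\X\|_{\rms}\le13c/K<c_1/(34K)$. In case (b),
\eqref{no} holds. The error of $\X$ thus distinguishes the two cases.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that the global optimum of the NLRM problem can be matched up
to $1+\epsilon$ on every nonnegative input, in time nearly linear in the
size of the matrix, if the rank may grow by a factor
$O(\epsilon^{-2}\log(m+n))$. With one extra unit of rank, a single pass
over the truncated SVD gives the factor $O(\sqrt r)$. Under SSEH, no rank
budget polynomial in $r$ improves the order of that factor.

These are worst-case theoretical results. The constant in
Algorithm~\ref{alg:main} is large, and we have not tested the methods
numerically. It remains to determine (i) the best dependence of the rank on
$\epsilon$ and $m+n$ in Theorem~\ref{thm:main}, (ii) where the
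size-independent threshold lies between $2^{\Omega(\sqrt r)}$ and
$r^{O(r)}$, and (iii) whether Theorem~\ref{thm:main} extends to the Tucker
and tensor train formats.

\appendices
\section{Proofs of Lemmas \ref{lem:cover}, \ref{lem:sketch},
\ref{lem:iter} and \ref{lem:cut}}

\subsection{Proof of Lemma \ref{lem:cover}}\label{app:cover}
\begin{proof}
After a negative entry is visited, $f_ig_j\ge Z_{ij}^2$. The variables
never decrease, so $\Z+ab^T\ge0$. From now on $f_i=\sum_jw_{ij}$ and
$g_j=\sum_iw_{ij}$ denote the final values, and all sums run over pairs
with $w_{ij}>0$. Put $W=\sum w_{ij}=\|a\|^2=\|b\|^2$. The case $W=0$ is
trivial. For all vectors $x$ and $y$, the Cauchy--Schwarz inequality gives
\[
x^T\N y=\sum w_{ij}\frac{x_i}{a_i}\frac{y_j}{b_j}\le
\Bigl(\sum w_{ij}\frac{x_i^2}{f_i}\Bigr)^{1/2}
\Bigl(\sum w_{ij}\frac{y_j^2}{g_j}\Bigr)^{1/2}\le\|x\|\|y\| .
\]
Thus $\|\N\|_2\le1$.

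Let $f_{ij}$ and $g_{ij}$ be the values of the two variables just after
$w_{ij}$ is added, so that $-Z_{ij}=\sqrt{f_{ij}g_{ij}}$. For fixed $i$,
the increments $w_{ij}$ cut $[0,f_i]$ into intervals with right endpoints
$f_{ij}$. Since the logarithm is increasing,
\[
\sum_jw_{ij}\ln\frac{f_{ij}}{f_i}\ge\int_0^{f_i}\ln\frac u{f_i}\,du=-f_i .
\]
The same estimate holds for each column. By Jensen's inequality,
\[
-\langle\N,\Z\rangle=\sum w_{ij}\sqrt{\frac{f_{ij}g_{ij}}{f_ig_j}}
\ge W\exp\Bigl(\frac1{2W}\sum w_{ij}
\Bigl(\ln\frac{f_{ij}}{f_i}+\ln\frac{g_{ij}}{g_j}\Bigr)\Bigr)\ge\frac We .
\]
The last assertion follows from $\langle\N,\X\rangle\ge0$ and the duality
of the spectral and nuclear norms.
\end{proof}

Exact roots are not essential. For rational $\Z$, round each $w_{ij}$ up to
a fixed grid of polynomial bit length, fine enough that
$f_{ij}g_{ij}\le2Z_{ij}^2$. Round the output vectors $a$ and $b$ up within a
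factor two. The bound $\|a\|\|b\|\le e\|\X-\Z\|_*$ then loses only a
constant factor. A rational $\B$ satisfying \eqref{start} is also
computable in polynomial time for rational $\A$. Indeed, either
$\rank(\A)\le r$ and $\B=\A$, or $\sigma_{r+1}(\A)$ is at least inverse
exponential in a polynomial of the input length, and polynomially many bits
of the SVD suffice. Hence rank $r+1$ and factor $O(\sqrt r)$ are attainable
in polynomial time in the Turing model.

\subsection{Proof of Lemma \ref{lem:sketch}}\label{app:sketch}
\begin{proof}
Assume $\bS\ne\mathbf 0$, and note that $\eta\le1/2$. Let
$\U=(\bS\bS^T)^\ell$ and $\V=\bS^T\U$, with rows $u_i,v_j\in\R^m$. Put
$\nu=\|\bS\|_{(p)}$. Then
\[
\nabla\Phi(\bS)=\nu^{2-p}\U\V^T,\qquad \bP=\U\Gam,\qquad \Q=\V\Gam .
\]
We have $\|\V\|_F^2=\nu^p$. H\"older's inequality gives
$\|\U\|_F^2=\sum_i\sigma_i(\bS)^{p-2}\le m^{2/p}\nu^{p-2}$. Hence
\begin{equation}\label{UV}
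\nu^{2-p}\|\U\|_F\|\V\|_F\le m^{1/p}\nu\le e^{1/4}\nu .
\end{equation}

For a fixed vector $x$, the chi-square tail bound
\cite[Chapter 2]{Wain} gives
$\bigl|\|\Gam^Tx\|^2-\|x\|^2\bigr|\le\eta\|x\|^2$, except with probability
at most $2e^{-k\eta^2/8}\le2(m+n)^{-8}$. Apply it to the vectors $v_j$ and
$u_i/\|u_i\|\pm v_j/\|v_j\|$, ignoring zero rows. There are at most $3mn$
of them. With the stated probability, summation and polarization give
\[
\bigl|\|\Q\|_F^2-\nu^p\bigr|\le\eta\nu^p,\qquad
|(\bP\Q^T-\U\V^T)_{ij}|\le\eta\|u_i\|\|v_j\|\quad\text{for all }i,j .
\]
By the first inequality, $\|\Q\|_F^{4/p-2}=\xi\nu^{2-p}$ for some
$\xi\in[(1+\eta)^{-1},(1-\eta)^{-1}]$. Thus $\xi\le2$ and
$|\xi-1|\le2\eta$, and therefore
\[
|(\operatorname{sk}(\bS)-\nabla\Phi(\bS))_{ij}|
\le\nu^{2-p}(\xi\eta+|\xi-1|)\|u_i\|\|v_j\|
\le4\eta\nu^{2-p}\|u_i\|\|v_j\| .
\]
If $\|\,|\G|\,\|_2\le1$, then
$\sum_{i,j}|G_{ij}|\|u_i\|\|v_j\|\le\|\U\|_F\|\V\|_F$. Now \eqref{UV} and
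$4e^{1/4}<6$ give \eqref{skerr}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:iter}}\label{app:iter}
\begin{proof}
Every $\X_t$ is nonnegative by Lemma~\ref{lem:cover}, and has the stated
rank by \eqref{sketch}. Each iteration uses a fresh $\Gam$, so
Lemma~\ref{lem:sketch} applies conditionally on $\bS_t$. Thus \eqref{skerr}
holds in all iterations, except with probability at most
$6mnk(m+n)^{-8}\le(m+n)^{-5}$. Assume that it does. Since
$4\Delta=768\tau\sqrt{\ell/k}$, suppose for a contradiction that
\begin{equation}\label{contra}
\|\A-\X_t\|_F>\|\A-\X^\star\|_F+4\Delta\qquad\text{for all }t<k .
\end{equation}

We first show that every step points towards $\X^\star$:
\begin{equation}\label{gain}
\langle\G_t,\X^\star-\Z_t\rangle\ge\Delta .
\end{equation}
If $\|a\|\|b\|>e\Delta$, this is Lemma~\ref{lem:cover}. Otherwise
$\|\X_t-\Z_t\|_F\le e\Delta\le3\Delta$, and \eqref{contra} gives
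$\|\A-\Z_t\|_F>\|\A-\X^\star\|_F+\Delta$. In that case
\[
\langle\G_t,\X^\star-\Z_t\rangle
=\|\A-\Z_t\|_F-\langle\G_t,\A-\X^\star\rangle\ge\Delta .
\]
In both cases $\|\,|\G_t|\,\|_2\le1$, because either $\G_t=\N\ge0$ or
$\|\G_t\|_F=1$. It follows that $\|\G_t\|_2\le1$ and
$\|\G_t\|_{(p)}^2\le m^{2/p}\le2$.

Consider the potential
$\Psi(\bS)=\Phi(\bS)-\langle\bS,\X^\star-\B\rangle$. Since
$\|\bS\|_2\le\|\bS\|_{(p)}$,
\begin{equation}\label{pot}
\Psi(\bS)\ge\tfrac12\|\bS\|_{(p)}^2-\tau\|\bS\|_{(p)}\ge-\tfrac12\tau^2 .
\end{equation}
We have $\Psi(\bS_0)=0$. Suppose that $\Psi(\bS_t)\le0$. Then
$\|\bS_t\|_{(p)}\le2\tau$ by \eqref{pot}, so the error in \eqref{skerr} is
at most $12\eta\tau=\Delta/2$. As $\Z_t=\B+\operatorname{sk}(\bS_t)$,
\eqref{gain} gives
\[
\langle\G_t,\nabla\Phi(\bS_t)-(\X^\star-\B)\rangle\le-\Delta/2 .
\]
By \eqref{smooth} and the choice $h=\Delta/(4p)$,
\[
\Psi(\bS_{t+1})\le\Psi(\bS_t)-\frac{h\Delta}2+ph^2
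=\Psi(\bS_t)-\frac{\Delta^2}{16p}.
\]
By induction this holds for all $t<k$. Since $p\le6\ell$, we obtain
$\Psi(\bS_k)\le-k\Delta^2/(16p)=-2304\,\ell\tau^2/p<-\tau^2/2$. This
contradicts \eqref{pot}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cut}}\label{app:cut}
\begin{proof}
Draw $N$ independent copies of $y$. Consider the arrangement formed by the
$N$ hyperplanes orthogonal to them and the $r$ coordinate hyperplanes. Its
closed faces are pointed cones. Choose an extreme ray $v(F)$ of each nonzero
face $F$. For each chain of faces $F_1\subset\dots\subset F_r$ with
$\dim F_q=q$, take the cone generated by $v(F_1),\dots,v(F_r)$.

These cones cover $\R^r$. Indeed, moving from a point of $F$ in the
direction $-v(F)$ leads to a facet of $F$, and we may repeat the argument
in that facet. Each cone lies in one closed cell of the arrangement, so no
sampled vector crosses it.

There are at most $(2(N+r))^r$ chains. To see this, note that the span of
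$F_{q-1}$ is the intersection of the span of $F_q$ with one of the
hyperplanes. Once the spans are fixed, $F_q$ is determined by $F_{q-1}$ and
a choice of side, starting from $F_0=\{0\}$.

Each ray is specified by $r-1$ positions in the list of hyperplanes and a
sign. Each cone therefore has one of at most
$2^r(N+r)^{r(r-1)}\le(N+r)^{r^2}$ descriptions. Fix a description, and
condition on the samples that it names. Suppose that it defines a cone
which $y$ crosses with probability greater than $1/t$. The probability that
no other sample crosses this cone is at most $e^{-(N-r^2)/t}$. For a
suitable $N=O(r^2t\log(2rt))$, a union bound shows that all our cones have
the required property with probability at least $1/2$. The property can be
checked, and we repeat the sampling until it holds.
\end{proof}

\section{Proofs of Lemmas \ref{lem:sets}, \ref{lem:code} and
\ref{lem:gadget}}

\subsection{Proof of Lemma \ref{lem:sets}}\label{app:sets}
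\begin{proof}
Write $k=2^t$, and apply Lemma~\ref{lem:man} with $\delta=\gamma/(2t)$.

We first recall the hard instances from \cite[Section 4.3, Figure 2]{Man},
keeping the notation of that paper in this paragraph only. The vertices are
pairs $(A,x)\in V^R\times\{0,1,\bot\}^R$. Call two vertices equivalent if
they have the same $x$ and their first components agree wherever
$x\neq\bot$. A hyperedge is the union of the equivalence classes of the
vertices $\pi(\tilde B^p,x')$. Here $p\in\{1,\dots,\ell\}$, $\pi$ ranges
over a set of permutations of the $R$ coordinates, and $x'$ ranges over a
subset of $\{0,1,\bot\}^R$. The parameters $R$ and $\ell$ are constants
determined by $\delta$. Each hyperedge is thus a union of at most
$d_0=\ell\,R!\,3^R$ classes. Weights are removed in \cite{Man} by copying
vertices and hyperedges, and we put all copies of a vertex in its class.
Replacing each hyperedge by its set of classes does not change which pairs
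of hyperedges intersect.

We obtain a list $(F_u)_{u\in U}$ of nonempty sets of size at most $d_0$.
In case (a) of Lemma~\ref{lem:man}, there are disjoint
$U_0,U_1\subseteq U$ of density at least $1/2-\delta$ such that
$F_u\cap F_v=\emptyset$ for $u\in U_0$ and $v\in U_1$. By shrinking the
larger one, we may assume that both have density at most $1/2$. In case
(b), any two subsets of $U$ of density greater than $\delta$ contain an
intersecting pair, since the hyperedges of each subset cover more than half
of the vertices.

Let $I=U^t$ and $E_{(u_1,\dots,u_t)}=F_{u_1}\times\dots\times F_{u_t}$.
These sets have size at most $d=d_0^t$. Two of them intersect exactly when
all their corresponding factors do. In case (a), take the $k$ products of
copies of $U_0$ and $U_1$ as $I_1,\dots,I_k$. The remainder $I_0$ has
density at most $2t\delta=\gamma$.

In case (b), we show by induction on $t$ that any two subsets of $U^t$ of
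density greater than $t\delta$ contain an intersecting pair. The case $t=1$
was noted above. For $t>1$ and each of the two subsets, the first
coordinates whose fibers have density greater than $(t-1)\delta$ form a set
of density greater than $\delta$. Choose an intersecting pair of such first
coordinates, and apply the induction hypothesis to their fibers.
\end{proof}

\subsection{Proof of Lemma \ref{lem:code}}\label{app:code}
\begin{proof}
We use Kronecker substitution. Number the elements that occur by
$1,\dots,N$. List $E_i$ as $e_{i1},\dots,e_{id}$, with repetitions if
necessary. The integer
\[
W_{ij}=\prod_{a,b=1}^d(e_{ia}-e_{jb})
\]
is zero exactly when $E_i\cap E_j\neq\emptyset$. Expanding the product
gives $W_{ij}=\sum_{q=1}^Df_{iq}g_{jq}$, where $D=2^{d^2}$ and the integers
$f_{iq},g_{jq}$ have absolute value at most $N^{d^2}$. Put
\[
T=4D^2N^{2d^2},\qquad \alpha_i=\sum_{q=1}^Df_{iq}T^q,\qquad
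\beta_j=\sum_{q=1}^Dg_{jq}T^{-q-1}.
\]
Then $\alpha_i\beta_j=\sum_{q,q'}f_{iq}g_{jq'}T^{q-q'-1}$ and
$\sum_{q,q'}|f_{iq}g_{jq'}|\le T/4$. The terms with $q>q'$ sum to an
integer $\mu_{ij}$ with $|\mu_{ij}|\le T^D$. The terms with $q=q'$ sum to
$W_{ij}/T$. The remaining terms contribute at most $1/(4T)$ in absolute
value. This settles the case $W_{ij}=0$. Otherwise $1\le|W_{ij}|\le T/4$,
so $3/(4T)\le|\alpha_i\beta_j-\mu_{ij}|\le1/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gadget}}\label{app:gadget}
\begin{proof}
Let $Y$ and $Z$ be the entries of $\Y$ and $\Z$ at a uniformly random
position. Put $\chi(u)=\exp(2\pi\mathrm{i}u)$ and $R=\rank(\Y)$. We write
$|\Omega|$ for the measure of a subset $\Omega$ of the circle
$\R/\mathbb Z$. All implied constants are absolute.

\emph{Step 1: a Fourier bound.} The variable $\langle x,y\rangle$ has mean
zero and variance at most $sL^4$. By Chebyshev's inequality,
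$|\langle x,y\rangle|\le2\sqrt sL^2$ with probability at least $3/4$. In
that event, exactly one admissible $z$ gives $Z=\mu$. Since
$2H+1\le7\sqrt sL^2$,
\begin{equation}\label{four}
\frac1{10\sqrt sL^2}\le\Pr(Z=\mu)\le\E[Y1_{Z=\mu}]
\le\int_0^1\bigl|\E[Y\chi(\alpha Z)]\bigr|\,d\alpha .
\end{equation}
Let $\T_\alpha=(\chi(\alpha xy)/|\Lambda|)_{x,y\in\Lambda}$. Its squared
singular values $\lambda_1\ge\lambda_2\ge\cdots$ sum to one. Put
$t(\alpha)=1-\lambda_1$. When the matrix with entries $\chi(\alpha Z)$ is
scaled to unit Frobenius norm, it becomes the Kronecker product of
$\T_\alpha^{\otimes s}$ with a unit column vector. Let $g(\alpha)\in[0,1]$
be the square root of the sum of the $R$ largest squared singular values of
$\T_\alpha^{\otimes s}$. Von Neumann's trace inequality and the
Cauchy--Schwarz inequality give
$|\E[Y\chi(\alpha Z)]|\le\|\Y\|_{\rms}\,g(\alpha)$. In view of
\eqref{four}, it suffices to prove
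\begin{equation}\label{goal}
\int_0^1g(\alpha)\,d\alpha=O\Bigl(\frac K{\sqrt sL^2}\Bigr).
\end{equation}

\emph{Step 2: a moment estimate.} Let $\xi=(x-x')(y-y')$, where
$x,x',y,y'$ are independent and uniform in $\Lambda$. Then
\[
\varphi(\alpha):=\E\chi(\alpha\xi)
=\tr\bigl((\T_\alpha\T_\alpha^*)^2\bigr)=\sum_j\lambda_j^2\ge\lambda_1^2 .
\]
The integral of $\varphi^3$ is the probability that $\langle u,v\rangle=0$,
where the six coordinates of $u,v\in\mathbb Z^3$ are independent copies of
$x-x'$. Put $M=2L$. These coordinates lie in $[-M,M]$ and take each value
with probability at most $1/M$.

We count the solutions in this box. At most $27M^3$ have $u=0$. Otherwise
$u$ is a positive multiple of a primitive vector $u'$, whose maximum norm
we call $h$. There are at most $26h^2$ choices of $u'$ and at most $M/h$
multiples. Say $|u'_3|=h$. Then $v$ is determined by $(v_1,v_2)$, which
must satisfy $u'_1v_1+u'_2v_2\equiv0\pmod h$. Since $u'$ is primitive, this
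congruence has exactly $h$ solutions modulo $h$. So there are at most
$\lceil(2M+1)/h\rceil^2h\le9M^2/h$ choices of $v$. Summing over $h\le M$,
we find at most $27M^3+234M^4\le261M^4$ solutions. Thus
\begin{equation}\label{moment}
\int_0^1\varphi^3\,d\alpha\le261/M^2\le66/L^2 .
\end{equation}

\emph{Step 3: level sets.} The sets
$\Omega_\theta=\{\alpha:1-\varphi(\alpha)\le\theta\}$ are compact and
contain zero. By \eqref{moment}, $|\Omega_{1/2}|\le528/L^2<1$. The identity
$2(1-\varphi(\alpha))=\E|1-\chi(\alpha\xi)|^2$ shows that
$\sqrt{1-\varphi}$ is subadditive. Hence the $j$-fold sumset of
$\Omega_\theta$ lies in $\Omega_{j^2\theta}$. Nonempty compact subsets of
the circle satisfy $|\Omega+\Omega'|\ge\min(1,|\Omega|+|\Omega'|)$
\cite{Macbeath}.

For $0<\theta\le1/4$, take
$j=\lfloor1/(2\sqrt\theta)\rfloor\ge1/(4\sqrt\theta)$. Then
$j|\Omega_{2\theta}|\le|\Omega_{1/2}|$. Moreover, $t(\alpha)\le\theta$
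implies $\varphi(\alpha)\ge(1-\theta)^2\ge1-2\theta$. We conclude that
\begin{equation}\label{level}
|\{\alpha:t(\alpha)\le\min(\theta,1/4)\}|\le2112\sqrt\theta/L^2
\qquad\text{for all }\theta>0 .
\end{equation}

\emph{Step 4: the region $t>1/4$.} Here
$g^2\le R\lambda_1^s\le2^{s/4}(3/4)^{s-12}\lambda_1^{12}$. Since
$2^{1/4}\cdot3/4<0.9$ and $\lambda_1^6\le\varphi^3$, we get
$g\le6(0.9)^{s/2}\varphi^3$. By \eqref{moment}, this region contributes
$O(1/(\sqrt sL^2))$ to \eqref{goal}.

\emph{Step 5: the region $t\le1/4$.} Put $\beta=2/\log_2s\le1/2$ and
$\kappa=\sum_j\lambda_j^{1+\beta}$. The squared singular values of
$\T_\alpha^{\otimes s}$ are the $s$-fold products of the $\lambda_j$. By
H\"older's inequality and $R\le s^K$,
\[
g^4\le g^{2(1+\beta)}\le R^\beta\kappa^s\le4^K\kappa^s .
\]
We claim that
\begin{equation}\label{decay}
g^4\le4^K\exp(-\sqrt{st}/2).
\end{equation}
If $t<1/s$, the right side exceeds one. If $1/s\le t\le s^{-1/2}$, then
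$t^\beta\le1/2$. So $\kappa\le1-t+t^{1+\beta}\le e^{-t/2}$, and the claim
follows from $st\ge\sqrt{st}$. If $t>s^{-1/2}$, then
$\kappa\le\lambda_1^\beta\le e^{-\beta t}$. In this case
$\beta st\ge\beta s^{1/4}\sqrt{st}\ge\sqrt{st}/2$, because
$\log_2s\le4s^{1/4}$. This proves \eqref{decay}.

For $0<u<1$, the inequality $g>u$ now implies
$\sqrt t\le2(K\ln4+4\ln(1/u))/\sqrt s$. By \eqref{level},
\[
\int_{t\le1/4}g\,d\alpha=\int_0^1|\{t\le1/4,\ g>u\}|\,du
\le\frac{4224\,(K\ln4+4)}{\sqrt sL^2}.
\]
Together with Step 4, this proves \eqref{goal}.
\end{proof}

\end{document}
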